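# Expressive power of recurrent networks under several scan orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent network reads an image as a sequence of $d$ patches, so an order of the patches has to be chosen. For the networks that correspond to the Tensor Train (TT) decomposition, Khrulkov, Novikov and Oseledets proved that an equivalent shallow network almost always needs width $\exp(\Omega(d))$. We show that this separation cannot be made independent of the order. If a score function is computed at constant width both row by row and column by column, then it has an exact shallow realization of width $\exp(O(\sqrt d))$, and this is optimal. More generally, for any fixed number of arbitrary orders and any fixed width, we determine the largest possible separation up to a constant factor in the exponent. For networks of polynomial width we prove the same law for approximation, up to a logarithmic factor in the exponent.

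## 1 Introduction

Tensor decompositions give some of the cleanest proofs that depth helps. Cohen et al. (2016) used them to separate convolutional from shallow networks, and Khrulkov et al. (2018) did the same for recurrent networks. Their theorem says that for even $d$, almost every TT-Network of width $r$ on $d$ patches with $n$ features needs shallow width at least $q^{d/2}$, where $q=\min\{n,r\}$.

The functions in that theorem are tied to one order of the patches. For many tasks this order is an accident: if an image can be classified by a narrow network reading rows, one expects that it can also be classified by a narrow network reading columns. We ask how much of the separation survives for such functions. The paper makes three contributions.

1. Given $k$ orders, let $\tau$ be the least number of their prefixes that together separate all pairs of patches. We prove that every function of recurrent width $r$ in all $k$ orders has shallow width at most $2^{12r^4\tau}$, and that some such function needs width at least $q^{\tau/(2k^2)}$ (Theorem 1).
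2. We deduce that at fixed width the largest separation is $\exp(\Theta(\sqrt d))$ for rows and columns, and also for row-scanning networks whose score is invariant under transposing the image. A suitable set of $\log_2 d$ orders leaves at most a polynomial separation (Table 1).
3. For arbitrary $r$, we prove that shallow width $r^{O(\tau\log(rd))}$ suffices at any fixed relative error, while width $\Omega(q^{\tau/(2k^2)})$ can be necessary (Theorem 2).

## 2 Score functions and tensor networks

We use the model of Khrulkov et al. (2018). An input consists of patches at *positions* $v\in[d]=\{1,\dots,d\}$. A feature map turns the patch at $v$ into a vector $x_v\in\mathbb R^n$. The score is the multilinear form
$$\ell(x_1,\dots,x_d)=\langle \mathcal X,\;x_1\otimes\cdots\otimes x_d\rangle$$
of a weight tensor $\mathcal X\in\mathbb R^{n\times\cdots\times n}$.

A shallow network (CP-Network) of width $R$ computes a sum of $R$ products of linear forms, with one form for each position. A recurrent network (TT-Network) of width $r$ visits the positions in some order and updates a hidden state of dimension at most $r$ by bilinear maps. Networks are compared with the same feature map, so all questions concern $\mathcal X$. Throughout, $n,r,d\ge2$.

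## 3 Reminder on tensor formats

For $S\subseteq[d]$, let $\operatorname{rk}_S\mathcal X$ be the rank of the matricization whose rows are indexed by the modes in $S$. We write $x_S$ for the variables at the positions in $S$.

### 3.1 Canonical format

The least width of a shallow network for $\mathcal X$ is its real CP-rank, $\operatorname{rank}_{CP}\mathcal X$. It is at least $\operatorname{rk}_S\mathcal X$ for every $S$.

Our constructions use complex numbers, which can be removed cheaply. For real vectors $a_v,b_v$, the tensor $\bigotimes_v(a_v+tb_v)$ is a polynomial of degree at most $d$ in $t$. Its value at $t=\mathrm i$ is therefore a linear combination of its values at $d+1$ real points. Hence
$$\operatorname{rank}_{CP}(\operatorname{Re}\mathcal Y)\le(d+1)R\quad\text{if $\mathcal Y$ is a sum of $R$ complex rank-one tensors.}\tag{1}$$

### 3.2 Tensor Train format

Every nonzero $\mathcal X$ has a representation
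$$\ell=A_1(x_1)A_2(x_2)\cdots A_d(x_d),\tag{2}$$
where $A_v$ is an $r_{v-1}\times r_v$ matrix depending linearly on $x_v$, $r_0=r_d=1$, and $r_v=\operatorname{rk}_{[v]}\mathcal X$. These sizes are the smallest possible (Oseledets, 2011).

For an interval $J$ put $A_J=\prod_{v\in J}A_v(x_v)$. By minimality, the values of the row vector $A_{[1,v]}$ span $\mathbb R^{r_v}$, and so do the values of the column vector $A_{[v+1,d]}$.

## 4 Networks with several scan orders

Let $\Pi$ be a set of $k\ge1$ linear orders of $[d]$. A *cut* is a nonempty proper prefix of an order in $\Pi$. By Section 3.2, the tensors that have a TT-Network of width $r$ in each of these orders form the set
$$\mathcal M_r(\Pi)=\{\mathcal X:\ \operatorname{rk}_S\mathcal X\le r\text{ for every cut }S\}.$$

A set *separates* a pair of positions if it contains exactly one of them. We attach two numbers to $\Pi$.

- $\tau$ is the least size of a family of cuts in which every pair is separated by some member.
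- $\nu$ is the largest number of disjoint pairs such that no cut separates two of them.

Note that $d\le2^\tau$.

**Lemma 1.** $\nu\le\tau\le2k^2\nu$.

*Proof.* The first inequality is immediate. For the second we use a theorem of Kaiser (1997): if each member of a finite family is a union of at most $k$ closed intervals of the line, and the largest pairwise disjoint subfamily has size $\nu'$, then some set of at most $(k^2-k+1)\nu'$ points meets every member.

Represent the prefix of length $j$ in the $i$-th order by the integer $id+j$. A pair at places $a<b$ in this order is separated by exactly those prefixes whose integers lie in $[id+a,\,id+b-1]$. Assign to each pair the union of its $k$ intervals. Piercing points can be rounded down to integers, so $\tau\le k^2\nu'$.

Now take $\nu'$ pairs with disjoint unions and sort them by their intervals in the first order. Only consecutive pairs can share a position. Keeping every second pair gives $\nu\ge\nu'/2$. ∎

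## 5 Theoretical analysis

The aim of this section is to bound the CP-rank on $\mathcal M_r(\Pi)$. We show that the other orders force the product (2) to split into $O(r^3\tau)$ pieces, each consisting of a single matrix or of essentially commuting matrices. In the limit, a commuting piece costs a shallow network only a bounded factor, however long it is.

### 5.1 From a few cuts to all subsets

Call a real function $f$ on the subsets of a finite set $V$ a *connectivity function* if
$$f(\emptyset)=0,\qquad f(S)=f(V\setminus S),\qquad f(S\cap T)+f(S\cup T)\le f(S)+f(T).$$
The next lemma is a symmetric form of the bound of Razborov (1992) on submodular complexity measures.

**Lemma 2.** *If $S_1,\dots,S_m$ together separate all pairs of $V$, then every connectivity function satisfies $f(S)\le\sum_j f(S_j)$ for all $S\subseteq V$.*

*Proof.* We use induction on $m$. If $m=0$, then $|V|\le1$ and $f=0$. Otherwise let $X=S_m$ and $Y=V\setminus X$. The formula
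$$g_X(T)=\tfrac12\big(f(T)+f(X\setminus T)-f(X)\big)$$
defines a connectivity function on $X$. Define $g_Y$ in the same way, and put $g(S)=g_X(S\cap X)+g_Y(S\cap Y)$.

Since $Y\setminus S$ is the complement of $S\cup X$, we have $f(S\cap X)+f(Y\setminus S)\le f(S)+f(X)$. Adding the same inequality with $X$ and $Y$ exchanged gives $g(S)\le f(S)$.

On the other hand, $f(S)\le f(S\cap X)+f(S\cap Y)$ and $f(S)\le f(X\setminus S)+f(Y\setminus S)$. Averaging gives $f(S)\le f(X)+g(S)$.

The traces of $S_1,\dots,S_{m-1}$ separate all pairs inside $X$ and inside $Y$. By induction, $g(S)\le\sum_{j<m}g(S_j)\le\sum_{j<m}f(S_j)$, and the claim follows. ∎

The logarithm of $\operatorname{rk}_S\mathcal X$ is not submodular in general, so we need another invariant. Fix a nonzero $\mathcal X\in\mathcal M_r(\Pi)$. Index the $nd$ scalar variables by letters $a,b,\dots$, and consider the Hessian of $\log\ell$,
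$$H_{ab}=\frac{\partial_a\partial_b\ell}{\ell}-\frac{\partial_a\ell\;\partial_b\ell}{\ell^2}.$$
Let $h(S)$ be the rank, over the field of rational functions, of the block of $H$ with row variables in $x_S$ and column variables outside $x_S$.

**Lemma 3.** *For every $S\subseteq[d]$ we have $h(S)\le s$, where $s=(r-1)\tau$.*

*Proof.* The submatrices of any matrix $M$ over a field satisfy
$$\operatorname{rank}M[I\cap I',J\cup J']+\operatorname{rank}M[I\cup I',J\cap J']\le\operatorname{rank}M[I,J]+\operatorname{rank}M[I',J']$$
(see Oum & Seymour, 2006). As $H$ is symmetric, $h$ is a connectivity function.

If $S$ is a cut, write $\ell=f^{\top}g$, where $f$ and $g$ are vectors of $r$ polynomials in $x_S$ and in the remaining variables, respectively. In the block that defines $h(S)$,
$$\ell^2H_{ab}=(\partial_af)^{\top}\,(\ell I-gf^{\top})\,\partial_bg .$$
The middle matrix annihilates $g\ne0$, so $h(S)\le r-1$. Now apply Lemma 2. ∎

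### 5.2 Splitting the train into commuting pieces

Relabel the positions so that $1<2<\dots<d$ belongs to $\Pi$, and take the minimal representation (2).

A *relation* on an interval $J$ is a differential operator $\xi=\sum_ac_a\partial_a$ in the variables $x_J$, with coefficients in $\mathbb R(x_J)$, such that $\xi A_J=0$. Its *support* is the set of positions at which it has a nonzero coefficient. Call $J$ *flat* if
$$\xi(\partial_bA_J)=0$$
for every relation $\xi$ on $J$ and every variable $b$ at a position of $J$ outside the support of $\xi$. An interval with one position is flat.

**Lemma 4.** *The set $[d]$ can be partitioned into at most $s+1$ flat intervals and at most $s$ further single positions.*

*Proof.* Suppose that $J_1,\dots,J_m$ are disjoint intervals that are not flat. For each of them choose a violating relation $\xi_i=\sum_a c^i_a\partial_a$ and variable $b_i$. Let $S$ be the complement of the positions of $b_1,\dots,b_m$. Every $\xi_i$ is supported in $S$ and annihilates $\ell$, so
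$$\sum_ac^i_aH_{ab_j}=\xi_i(\partial_{b_j}\ell)/\ell .$$
For $j\neq i$ the coefficients of $\xi_i$ do not involve $b_j$, and the numerator equals $\partial_{b_j}(\xi_i\ell)=0$. For $j=i$ the numerator is the nonzero matrix $\xi_i(\partial_{b_i}A_{J_i})$ multiplied by the parts of (2) on its two sides. This is nonzero by the spanning property in Section 3.2. Hence $m\le h(S)\le s$.

Now go from left to right, repeatedly removing the shortest initial interval that is not flat. This stops after at most $s$ removals, and what remains is flat or empty. Each removed interval is a flat interval followed by one position. ∎

Call an interval $G$ *commutative* if every entry of $A_G$ has the form
$$\alpha^{\top}\Big(\prod_{v\in G}N_v(x_v)\Big)\beta\tag{3}$$
with constant vectors $\alpha,\beta$, where the $N_v(y)$ satisfy three conditions:

- they are square matrices of a common size at most $r$, linear in $y$;
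- $N_v(y)$ and $N_w(y')$ commute for all $v,w,y,y'$, including $v=w$;
- for each $v$ there is a vector $z_v$ with $N_v(z_v)=I$.

**Lemma 5.** *A flat interval $J$ can be partitioned into at most $4r^2-1$ intervals, each of which is a single position or is commutative.*

*Proof.* The matrices $\partial_aA_J$ span a space of dimension at most $r^2$ over $\mathbb R(x_J)$. Go through the variables from left to right and keep each one whose derivative is independent of those already kept. This gives a set $B^-$. Going from right to left gives a set $B^+$.

Call a position a *pivot* if it carries a variable of $B^-\cup B^+$. There are at most $2r^2$ pivots. They include both ends of $J$, because $A_J$ is nonzero and multilinear. It therefore suffices to prove that each maximal interval $G\subset J$ without pivots is commutative. Let $J^-$ and $J^+$ be the parts of $J$ to the left and to the right of $G$.

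Let $a$ be a variable at $v\in G$. By construction,
$$\partial_aA_J=\xi_a^-A_J=\xi_a^+A_J,\tag{4}$$
where $\xi_a^\pm$ is a combination, over $\mathbb R(x_J)$, of the $\partial_b$ with $b\in B^\pm$ located in $J^\pm$. We use flatness in two ways.

First, the coefficients $c_b$ of $\xi^-_a$ depend only on $x_{J^-}$ and $x_v$. Indeed, let $b'$ be any other variable of $J$. Differentiating the identity $(\partial_a-\xi_a^-)A_J=0$ gives
$$(\partial_a-\xi_a^-)(\partial_{b'}A_J)=\sum_b(\partial_{b'}c_b)\,\partial_bA_J .$$
The left side vanishes by flatness. The $\partial_bA_J$ are independent, so every $\partial_{b'}c_b$ is zero. In the same way, the coefficients of $\xi_a^+$ depend only on $x_{J^+}$ and $x_v$.

Second, $\xi_a^--\xi_a^+$ is a relation whose support avoids $v$. The derivatives of $A_J$ at position $v$ are its values when $x_v$ is a standard basis vector. Thus flatness gives
$$(\xi_a^--\xi_a^+)\big(A_J|_{x_v=y'}\big)=0\qquad\text{for all }y'\in\mathbb R^n.\tag{5}$$
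In (5) the coefficients of the operator still involve the free variables $x_v$.

Choose $z_v\in\mathbb R^n$ so that no denominator of these coefficients, for any variable $a$ at $v$, vanishes identically at $x_v=z_v$. Substitute $x_v=z_v$ in the coefficients, and let $\eta_v^\pm(y)$ be the resulting operator $\sum_a y_a\xi_a^\pm$, with $a$ running over the variables at $v$. It involves only $x_{J^\pm}$.

Write $\ell=\lambda A_G\mu$, where $\lambda$ and $\mu$ are the products of all matrices in (2) to the left and to the right of $G$. Equations (4) and (5) yield
$$\lambda\,A_G|_{x_v=y}\,\mu=(\eta_v^-(y)\lambda)\,A_G|_{x_v=z_v}\,\mu,\qquad(\eta_v^-(y)\lambda)\,A_G\,\mu=\lambda\,A_G\,(\eta_v^+(y)\mu).$$

Evaluate the left variables at generic points whose values of $\lambda$ form the rows of an invertible matrix $\Lambda$. Let $\Lambda_v(y)$ have as rows the values of $\eta_v^-(y)\lambda$ at the same points. Define $M$ and $M_v(y)$ from the columns $\mu$ and $\eta_v^+(y)\mu$ in the same way. With $N_v(y)=\Lambda^{-1}\Lambda_v(y)$ and $N'_v(y)=M_v(y)M^{-1}$, we obtain
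$$A_G|_{x_v=y}=N_v(y)\,A_G|_{x_v=z_v},\qquad N_v(y)A_G=A_GN_v'(y),\tag{6}$$
identically in $x_G$.

Let $E$ be the value of $A_G$ at $(z_v)_{v\in G}$. The first identity in (6) gives $A_G=\big(\prod_{v}N_v(x_v)\big)E$ and $N_v(z_v)E=E$. The second shows that all $N_v(y)$ preserve the column space of $E$. Finally, $N_w(y')E$ is itself a value of $A_G$, so
$$N_v(y)N_w(y')E=N_w(y')E\,N_v'(y)=N_w(y')N_v(y)E$$
for all $v,w\in G$. The restrictions of the $N_v(y)$ to the column space of $E$ have the required properties. ∎

### 5.3 The cost of a commuting piece

By a *formal product* on $G$ we mean a product of linear forms, one in each $x_v$ for $v\in G$, with coefficients in the power series ring $\mathbb C[[t]]$.

**Lemma 6.** *If $u$ has the form (3), then some sum of at most $4^{r-1}$ formal products equals $t^{r-1}u+O(t^r)$.*

*Proof.* Over $\mathbb C$, split the space into joint generalized eigenspaces of the $N_v(y)$. Their dimensions $m_i$ satisfy $\sum_i4^{m_i-1}\le4^{r-1}$. So it is enough to treat one such space, of dimension $m$, using $4^{m-1}$ products.

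On this space $N_v(y)$ has a single eigenvalue $\chi_v(y)$. It is linear in $y$, and $\chi_v(z_v)=1$. Choose a basis $y_{v,1},\dots,y_{v,n}$ of $\mathbb C^n$ on which $\chi_v=1$. The logarithms $Z_{v,i}=\log N_v(y_{v,i})$ are commuting nilpotent matrices, so they are simultaneously strictly triangularizable.

Let $\mathcal Z$ be their linear span. Choose $Z_1,\dots,Z_g\in\mathcal Z$ such that the vectors $Z_j\beta$ form a basis of $\mathcal Z\beta$. Then $g\le m-1$. For $Z\in\mathcal Z$ define $w(Z)\in\mathbb C^g$ by $Z\beta=\sum_jw_jZ_j\beta$. The matrix $Z-\sum_jw_jZ_j$ annihilates $\beta$ and commutes with all $Z_j$. Therefore
$$\alpha^\top e^Z\beta=Q(w(Z)),\qquad\text{where } Q(w)=\alpha^\top\exp\Big(\sum_jw_jZ_j\Big)\beta .$$
The polynomial $Q$ has degree at most $m-1$. The value of $u$ at the basis vectors $(y_{v,i_v})_{v\in G}$ is $Q(w)$ with $w=\sum_vw(Z_{v,i_v})$.

Now
$$t^{r-1}\,Q\Big(\frac{e^{tw_1}-1}{t},\dots,\frac{e^{tw_g}-1}{t}\Big)=t^{r-1}Q(w)+O(t^r).$$
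The left side is a combination, with coefficients in $\mathbb C[t]$, of the functions $e^{t\gamma\cdot w}$ with $\gamma\in\mathbb Z_{\ge0}^g$ and $\sum_j\gamma_j\le m-1$. There are $\binom{g+m-1}{g}\le4^{m-1}$ of them. Each factors as $\prod_ve^{t\gamma\cdot w(Z_{v,i_v})}$, and so defines a formal product. ∎

### 5.4 The main theorem

**Theorem 1.** *Let $\Pi$ be any set of $k$ orders of $[d]$, and let $q=\min\{n,r\}$. Then*
$$q^{\tau/(2k^2)}\ \le\ q^{\nu}\ \le\ \max_{\mathcal X\in\mathcal M_r(\Pi)}\operatorname{rank}_{CP}\mathcal X\ \le\ 2^{12r^4\tau}.$$

*Proof.* The first inequality follows from Lemma 1.

For the second we place the example of Khrulkov et al. (2018) on $\nu$ pairs chosen as in Section 4. Put the tensor $\sum_{i\le q}e_i\otimes e_i$ on each pair and $e_1$ at every other position, and take the tensor product. A cut separates at most one pair, so its rank is at most $q\le r$. If $S$ consists of one position from each pair, then $\operatorname{rk}_S\mathcal X=q^\nu$.

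For the upper bound, let $\mathcal X\neq0$. Lemmas 4 and 5 partition $[d]$ into $K\le d$ intervals, each a single position or commutative, where
$$K\le s+(s+1)(4r^2-1)\le4r^2(s+1)\le4r^3\tau .$$
Expand (2) at the boundaries between these intervals. This writes $\ell$ as a sum of at most $r^{K-1}$ terms, each a product of one matrix entry from every interval.

Apply Lemma 6 to the entries of the commutative intervals. An entry at a single position is already a linear form, and we multiply it by $t^{r-1}$. With $D=(r-1)K$, we find that $\ell$ is the coefficient of $t^D$ in a sum of at most
$$(r\,4^{r-1})^K\le2^{3(r-1)K}$$
formal products on $[d]$.

We extract this coefficient by interpolation, as in Bini (1980). Truncating every linear form at degree $D$ in $t$ does not change the coefficient of $t^D$. Each product then has degree at most $dD$, so that coefficient is a linear combination of $dD+1\le rd^2$ of its values. By (1) and $d\le2^\tau$,
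$$\operatorname{rank}_{CP}\mathcal X\le(d+1)\,rd^2\,2^{12(r-1)r^3\tau}\le2^{r+3\tau}\,2^{12(r-1)r^3\tau}\le2^{12r^4\tau}.\qquad∎$$

Thus, for fixed $r$ and $k$, the largest separation is $\exp(\Theta(\tau))$. Products of pairwise inner products attain it up to a constant factor in the exponent, whichever orders are given. The upper bound does not depend on $n$, and it depends on $\Pi$ only through $\tau$.

**Images and higher-dimensional grids.** Let the positions form a grid $[L]^k$, and let the $i$-th order sort them by the $i$-th coordinate, with ties broken arbitrarily. The $k(L-1)$ cuts between consecutive slices separate all pairs. The pairs of diagonal points $(2c-1,\dots,2c-1)$ and $(2c,\dots,2c)$ show that $\nu\ge\lfloor L/2\rfloor$. For rows and columns of an image with $d=L^2$ patches, we get
$$q^{\lfloor\sqrt d/2\rfloor}\ \le\ \max_{\mathcal X\in\mathcal M_r(\Pi)}\operatorname{rank}_{CP}\mathcal X\ \le\ 2^{24r^4\sqrt d}.\tag{7}$$

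No set of $k$ orders has a smaller $\tau$ than the grid. Indeed, taking $m_i$ cuts from the $i$-th order creates at most $\prod_i(m_i+1)$ classes of positions. The inequality of arithmetic and geometric means then gives $\tau\ge k(d^{1/k}-1)$.

**Table 1.** Largest shallow width needed for a function of fixed recurrent width $r$ in all the given orders.

| Orders | $\tau$ | Shallow width |
|---|---|---|
| One order | $d-1$ | $\exp(\Theta(d))$ |
| Rows and columns | $2(\sqrt d-1)$ | $\exp(\Theta(\sqrt d))$ |
| Coordinate scans of $[L]^k$, $k$ fixed | $k(d^{1/k}-1)$ | $\exp(\Theta(d^{1/k}))$ |
| Coordinate scans of $\{0,1\}^{\log_2d}$ | $\log_2d$ | at most $d^{12r^4}$ |

**The case of invariant score functions.** Suppose that a network of width $r$ reads rows, and that $\ell$ is unchanged when the grid of feature vectors is transposed. Then $\ell$ also has width $r$ along columns, so the upper bound in (7) applies. The diagonal example is invariant, so the lower bound holds in this class too. The upper bound holds in the same way for invariance under a quarter turn.

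Khrulkov et al. (2018) point out that functions fitting natural data might lie in the exceptional set of their theorem. For fixed width and large images, either of these symmetries is enough to put a function there.

**The case of random orders.** The collapse does not require a grid. Take $k\ge2$ independent uniformly random orders, and cut each into $g$ nearly equal blocks. A given pair shares a block in all orders with probability at most $g^{-k}$, and one more cut separates it. Hence $\mathbb E\,\tau\le kg+d^2g^{-k}$. For fixed $k$, the choice $g=\lceil d^{2/(k+1)}\rceil$ gives $\mathbb E\,\tau=O(d^{2/(k+1)})$.

## 6 Approximation of wide networks

Because of the factor $r^4$, Theorem 1 is informative only when the width grows slowly with $d$. If a small error in the Frobenius norm is allowed, the dependence on $r$ can be made nearly optimal. We apply Lemma 2 again, with entropy in place of the rank of the Hessian.

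Let $\psi$ be a complex tensor of norm one on a set of positions $V$. For $S\subseteq V$ put $\rho_S(\psi)=MM^*$, where $M$ is the matricization with rows indexed by $S$. Define
$$\operatorname{Ent}\rho=-\operatorname{tr}\rho\ln\rho,\qquad E_\psi(S)=\operatorname{Ent}\rho_S(\psi),\qquad\Phi(\psi)=2^{-|V|}\sum_{S\subseteq V}E_\psi(S).$$
We need the following standard facts (see Watrous, 2018), in which $\|\cdot\|_1$ is the trace norm.

- $\operatorname{Ent}$ is concave, and $0\le E_\psi(S)\le\ln\operatorname{rk}_S\psi$.
- $E_\psi$ is a connectivity function, by strong subadditivity.
- Let $\rho=MM^*$ and $\rho'=M'M'^*$ have trace one, and put $\delta=\frac12\|\rho-\rho'\|_1$. The quantum Pinsker and Fuchs–van de Graaf inequalities give, respectively,
$$\operatorname{Ent}\frac{\rho+\rho'}2-\frac{\operatorname{Ent}\rho+\operatorname{Ent}\rho'}2\ge\frac{\delta^2}2,\qquad\delta\ge1-\|M^*M'\|_1.\tag{8}$$

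**Lemma 7.** *Let $v\in V$ and suppose that $\operatorname{rk}_{\{v\}}\psi\le r$. There is a decomposition*
$$\psi=\sum_{c=0}^{N}\sqrt{p_c}\;f_c\otimes\psi_c,\qquad N\le3r^2,$$
*where $p$ is a probability vector, $\sum_cf_cf_c^*\preceq I$, and each $\psi_c$ is a unit tensor obtained by contracting $\psi$ with a vector at $v$. Moreover,*
$$\sum_cp_c\Phi(\psi_c)\le\Phi(\psi)-\frac{1-p_0}{36}.$$

*Proof.* Take a singular value decomposition $\psi=\sum_i\sqrt{\kappa_i}\,u_i\otimes\phi_i$ with at most $r$ terms, all $\kappa_i>0$, and $\kappa_1$ largest. There are nonnegative weights $p_0$ and $w_{ij}=w_{ji}$ such that
$$\kappa_i=p_0\,\mathbf 1_{i=1}+\tfrac12\sum_{j\ne i}w_{ij}.\tag{9}$$
If $\kappa_1\ge1/2$, take $p_0=2\kappa_1-1$ and $w_{1j}=2\kappa_j$, with the other weights zero. Otherwise take $p_0=0$, divide a circle of length one into arcs of lengths $\kappa_i$, and let $w_{ij}$ be the probability that a random diameter joins arcs $i$ and $j$. In both cases $p_0+\sum_{i<j}w_{ij}=1$.

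Put $f_0=\sqrt{p_0/\kappa_1}\,u_1$ and $\psi_0=\phi_1$. For each $i<j$, and each of the six vectors $(\alpha,\beta)$ in the three orthonormal bases
$$\{(1,0),(0,1)\},\qquad\{(1,\pm1)/\sqrt2\},\qquad\{(1,\pm\mathrm i)/\sqrt2\},$$
introduce an index $c$ with
$$p_c=\frac{w_{ij}}6,\qquad f_c=\sqrt{p_c}\Big(\frac{\bar\alpha\,u_i}{\sqrt{\kappa_i}}+\frac{\bar\beta\,u_j}{\sqrt{\kappa_j}}\Big),\qquad\psi_c=\alpha\phi_i+\beta\phi_j .$$
Then $f_c^*\psi=\sqrt{p_c}\,\psi_c$, and (9) gives $\sum_cf_cf_c^*=\sum_iu_iu_i^*$. This proves the decomposition.

For $S\subseteq V\setminus\{v\}$ put $\sigma_S^{ij}=\frac12(\rho_S(\phi_i)+\rho_S(\phi_j))$. By (9) and concavity,
$$E_\psi(S)\ge p_0E_{\psi_0}(S)+\sum_{i<j}w_{ij}\operatorname{Ent}\sigma^{ij}_S.\tag{10}$$
Fix $i<j$. Let $\Delta(S)$ be $\operatorname{Ent}\sigma_S^{ij}$ minus the mean of $E_{\psi_c}(S)$ over the six corresponding indices. Note that $\sigma_S^{ij}$ is the mean of $\rho_S(\psi_c)$ over any one of the three bases.

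Let $S'=V\setminus(S\cup\{v\})$, and let $M,M'$ be the matricizations of $\phi_i,\phi_j$ with rows indexed by $S$. For the first basis on $S$, the distance in (8) is
$$\delta_1\ge1-\|M^*M'\|_1.$$
For the other two bases on $S'$, the distances are
$$\delta_2=\tfrac12\|M^*M'+M'^*M\|_1,\qquad\delta_3=\tfrac12\|M^*M'-M'^*M\|_1 .$$
The triangle inequality gives $\delta_1+\delta_2+\delta_3\ge1$. Therefore, by (8),
$$\Delta(S)+\Delta(S')\ge\frac{\delta_1^2+\delta_2^2+\delta_3^2}{6}\ge\frac1{18},$$
and the mean of $\Delta$ over $S\subseteq V\setminus\{v\}$ is at least $1/36$. By symmetry, the mean of $E_\psi$ over these sets is $\Phi(\psi)$. Averaging (10) finishes the proof. ∎

**Theorem 2.** *Let $0<\varepsilon<1$. For every $\mathcal X\in\mathcal M_r(\Pi)$ there is a real tensor $\mathcal Y$ with $\|\mathcal X-\mathcal Y\|_F\le\varepsilon\|\mathcal X\|_F$ and*
$$\operatorname{rank}_{CP}\mathcal Y\le(d+1)\,r^{\,100\,\tau\ln(4r^2d)\,\lceil2\ln(1/\varepsilon)\rceil}.$$
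*For some $\mathcal X\in\mathcal M_r(\Pi)$, every approximation with this error has CP-rank at least $(1-\varepsilon^2)q^\nu$.*

*Proof.* The example in Theorem 1 has a matricization with exactly $q^\nu$ nonzero singular values, all equal. The lower bound follows from the Eckart–Young theorem.

For the upper bound, normalize $\mathcal X$ and apply Lemma 7 recursively along one order of $\Pi$. This builds a tree whose nodes are normalized contractions of $\mathcal X$. Contraction does not increase matricization ranks. So at every node the next position has rank at most $r$, and Lemma 2, applied to the traces of the $\tau$ separating cuts, gives $\Phi\le\tau\ln r$.

Walk down the tree with the probabilities $p_c$, and call a step with $c\ne0$ a *deviation*. By Lemma 7, the expected number of deviations below any node is at most $36\tau\ln r$. Put $m=\lceil36e\,\tau\ln r\rceil\le100\tau\ln r$. From any node, the probability of at least $m$ further deviations is at most $1/e$, by Markov's inequality. Restarting after every $m$ deviations shows that at least
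$$W=m\lceil2\ln(1/\varepsilon)\rceil$$
deviations occur with probability at most $\varepsilon^2$.

The tree expresses $\mathcal X$ as a sum of rank-one terms, one for each leaf. The condition $\sum_cf_cf_c^*\preceq I$ implies
$$\Big\|\sum_cf_c\otimes\zeta_c\Big\|_F^2\le\sum_c\|\zeta_c\|_F^2$$
for any tensors $\zeta_c$. By induction on the depth, the sum of the terms of any set of leaves has squared norm at most the probability of that set.

Keeping only the leaves with fewer than $W$ deviations therefore gives error at most $\varepsilon$. A leaf is determined by the positions and indices of its deviations, so at most $(1+3r^2d)^W\le(4r^2d)^W$ leaves are kept. Taking the real part does not increase the error, and (1) gives the stated rank. ∎

In particular, a function of polynomial recurrent width along both rows and columns can be approximated to relative error $d^{-O(1)}$ at shallow width $\exp(O(\sqrt d\,\log^3d))$.

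We expect that the two theorems have a common strengthening, which we have not proved.

**Hypothesis 1.** *There is an absolute constant $C$ such that $\operatorname{rank}_{CP}\mathcal X\le r^{C\tau}$ for all $\Pi$ and all $\mathcal X\in\mathcal M_r(\Pi)$.*

## 7 Related work

Exponential lower bounds on the generic CP-rank are known for hierarchical networks (Cohen et al., 2016), for TT-Networks (Khrulkov et al., 2018), and for networks on any binary tree (Buczyńska, 2018). Khrulkov et al. (2019) study recurrent networks with rectifier nonlinearities, and Cohen & Shashua (2017) show how the arrangement of patches decides which matricizations can have high rank. These results concern one tree or one order at a time. Our lower bounds use the example of Khrulkov et al. (2018); the new part is the matching upper bounds. For a fixed number of orders, we know of no earlier upper bound that is subexponential in $d$.

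Constraints on several matricizations at once have been studied for tensors of fixed order. Cadney et al. (2014) conjectured the inequality $\operatorname{rk}_{\{2,3\}}\le\operatorname{rk}_{\{1,2\}}\operatorname{rk}_{\{1,3\}}$ for order four, and Song et al. (2023) proved it. Karam (2023) characterizes when bounds on several ranks defined by partitions force a bound on another such rank. Our question is about the growth of the bound with $d$.

In algebraic complexity, TT-Networks appear as read-once oblivious branching programs. Ramya & Tengse (2022) compare programs that are narrow in every order with commutative and diagonal programs. Lemma 6 is a variant of their reduction from commutative to diagonal programs, arranged so that the cost does not depend on the length. Lemmas 3–5 supply the step that produces commutativity from a few orders. The rank of a Hessian was used as a complexity measure by Mignon & Ressayre (2004).

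Section 6 borrows two ideas from quantum information. One is to reduce correlations by measuring single sites (Brandão & Harrow, 2013). The other is the no-hiding principle (Braunstein & Pati, 2007), of which the inequality $\delta_1+\delta_2+\delta_3\ge1$ is a quantitative form.

## 8 Conclusion

For a fixed width and a fixed number of scan orders, the largest advantage of a TT-Network over a shallow network is exponential in the number of prefixes needed to tell the patches apart. With one order this number is $d-1$, in agreement with the expressive power theorem. With rows and columns it is $2(\sqrt d-1)$, so that theorem cannot be extended to functions that are easy in both directions.

The results are asymptotic, and the constants are too large to give useful widths for small images. The correct dependence on $r$ for exact realization (Hypothesis 1) remains open, as does the corresponding question for networks with nonlinear recurrent units.

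## References

- D. Bini. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo* 17, 1980.
- F. Brandão and A. Harrow. Product-state approximations to quantum ground states. *STOC*, 2013.
- S. Braunstein and A. Pati. Quantum information cannot be completely hidden in correlations. *Physical Review Letters* 98, 2007.
- W. Buczyńska. The Hackbusch conjecture on tensor formats – part two. arXiv:1802.00222, 2018.
- J. Cadney, M. Huber, N. Linden and A. Winter. Inequalities for the ranks of multipartite quantum states. *Linear Algebra and its Applications* 452, 2014.
- N. Cohen, O. Sharir and A. Shashua. On the expressive power of deep learning: a tensor analysis. *COLT*, 2016.
- N. Cohen and A. Shashua. Inductive bias of deep convolutional networks through pooling geometry. *ICLR*, 2017.
- T. Kaiser. Transversals of $d$-intervals. *Discrete & Computational Geometry* 18, 1997.
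- T. Karam. The interplay between bounded ranks of tensors arising from partitions. arXiv:2310.11356, 2023.
- V. Khrulkov, O. Hrinchuk and I. Oseledets. Generalized tensor models for recurrent neural networks. *ICLR*, 2019.
- V. Khrulkov, A. Novikov and I. Oseledets. Expressive power of recurrent neural networks. *ICLR*, 2018. arXiv:1711.00811.
- T. Mignon and N. Ressayre. A quadratic bound for the determinant and permanent problem. *International Mathematics Research Notices*, 2004.
- I. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing* 33, 2011.
- S. Oum and P. Seymour. Approximating clique-width and branch-width. *Journal of Combinatorial Theory, Series B* 96, 2006.
- C. Ramya and A. Tengse. On finer separations between subclasses of read-once oblivious ABPs. *STACS*, 2022.
- A. Razborov. On submodular complexity measures. In *Boolean Function Complexity*, Cambridge University Press, 1992.
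- Z. Song, L. Chen, Y. Sun and M. Hu. A complete picture of the four-party linear inequalities in terms of the 0-entropy. *IEEE Transactions on Information Theory* 69, 2023.
- J. Watrous. *The Theory of Quantum Information*. Cambridge University Press, 2018.
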